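# Must the Rich Get Richer? On the Balancedness and Consistency of Random Partition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Most priors for Bayesian clustering favor unbalanced partitions, and balance-neutral and balance-seeking priors have been proposed as alternatives. We determine what this choice does to the posterior when the data come from a finite Gaussian location mixture. For balance-averse and balance-seeking Gibbs partitions, projective or not, consistent recovery of the components is possible if and only if the attraction of a cluster is a regularly varying function of its size with index one. No prior on the number of clusters can compensate for any other rate. We then find the posterior number of clusters under sublinear attraction, which includes the balance-neutral prior. It is governed by the arithmetic of the true weights. For rational weights it converges to their least common denominator. For almost every weight vector with $r$ components it grows like $n^{(r-1)/(3r-1)+o(1)}$. For randomly chosen weights the posterior concentrates on a single integer, whose rescaled limit law is given by a random unimodular lattice.

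## 1. Introduction

A Bayesian clustering method combines a model for the data in each cluster with a prior on partitions. Under the usual priors, a datapoint joins a cluster with probability roughly proportional to its size. This "rich-get-richer" rule is often blamed for the small spurious clusters seen in practice, and several authors have changed it or offset it (Wallach et al., 2010; Lu et al., 2018; Franzolini & Rebaudo, 2024).

Lee & Sang (2022) gave a systematic account of the rule for Gibbs partitions. They traced it to projectivity, measured its strength by the *B-sequence*, proposed balance-neutral priors as a noninformative choice, and obtained balance-seeking priors by giving up projectivity. Their theorems concern the prior, and they leave three questions about the posterior.

First, is the rule only a by-product of projectivity, or does valid inference require it? Mixtures of finite mixtures are consistent for the number of components (Nobile, 1994; Miller & Harrison, 2018; Guha et al., 2021). Many other Gibbs partitions are not, because they penalize an additional cluster too little (Miller & Harrison, 2014; Alamichel et al., 2024). Neither line of work says which reinforcement rules are compatible with consistency.

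Second, can a poorly chosen degree of balancedness be repaired through the prior on the number of clusters? Repairs of this kind succeed in other settings (Ascolani et al., 2023; Ohn & Lin, 2023).

Finally, what does the posterior report when the prior is too balanced? With a fixed number of components and a large Dirichlet parameter, superfluous components duplicate the true ones (Rousseau & Mengersen, 2011). With a misspecified kernel, the number of components diverges (Cai et al., 2021). Here the kernel is correct and the number of clusters is free.

**Scope and Contributions.** We answer these questions for Gaussian location mixtures in any dimension. First, we give a necessary and sufficient condition on the reinforcement rule for consistent clustering (Theorem 3.1). Second, we show that a convergent B-sequence must have limit $-1$ even if only the number of components is of interest (Theorem 3.2). Third, when the limit exceeds $-1$, we find the posterior number of clusters (Theorem 4.1). Finally, we obtain sharp asymptotics for the marginal likelihood with polynomially many clusters, and deduce a limit law (Theorems 4.2 and 4.3).

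## 2. Backgrounds

### 2.1. Notations

A partition of $[n]=\{1,\dots,n\}$ has $K$ clusters, which we label in uniformly random order. The memberships are $z=(z_1,\dots,z_n)$ and the sizes are $n_1,\dots,n_K$. We write $\phi_\theta$ for the $N(\theta,I_d)$ density. Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the number of clusters.

### 2.2. Gibbs Partitions and the B-sequence

A Gibbs partition (Pitman, 2006) gives probability $V_{n,k}\prod_{j=1}^kW_{n_j}$ to each partition with sizes $n_1,\dots,n_k$. We take $W_1=1$ and $W_s>0$ for all $s$, since bounded cluster sizes would force $K$ to grow linearly. We do not assume projectivity.

Given $K=k$, the labeled sizes have law
$$
\mathbb P(n_1,\dots,n_k\mid K=k)\propto\prod_{j=1}^k\mu_{n_j},\qquad \mu_s=W_s/s!,\tag{1}
$$
and $z$ is uniform given the sizes. Thus $V$ affects only the prior $\pi_n(k)=\mathbb P(K=k)$, and every distribution $\pi_n$ on $[n]$ arises from some $V$.

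A datapoint is reallocated to an existing cluster of size $s$ with prior weight $f(s)=W_{s+1}/W_s$. By Lee & Sang (2022), the model is *balance-averse* when $f$ is nondecreasing, *balance-seeking* when $f$ is nonincreasing, and *balance-neutral* when $f$ is constant. Their B-sequence is
$$
B_s=-s\log\{f(s)/f(s-1)\},\qquad s\ge2 .
$$
If $B_s\to-\gamma\in\mathbb R$, we call $\gamma$ the *reinforcement index*. In that case $f(\lfloor xs\rfloor)/f(s)\to x^\gamma$, locally uniformly in $x>0$.

### 2.3. Gibbs Partition Mixtures

Let $\Theta\subset\mathbb R^d$ be a closed cube. Let $H$ be a distribution on $\Theta$ with a density bounded above and away from zero. The model draws a Gibbs partition, then $\theta_1,\dots,\theta_K$ independently from $H$, and then $X_i\sim\phi_{\theta_{z_i}}$ independently.

The data are in fact i.i.d. from a *finite mixture*
$$
p_0=\sum_{l=1}^r w_l\phi_{\xi_l},
$$
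with positive weights and distinct atoms in the interior of $\Theta$. Limits in probability refer to the joint law of the data and one posterior draw $(K,z,\theta)$.

**Definition 2.1.** Let $\mathcal R_\varepsilon$ be the event that there are distinct clusters $j_1,\dots,j_r$ with $|n_{j_l}/n-w_l|\le\varepsilon$ and $|\theta_{j_l}-\xi_l|\le\varepsilon$ for all $l$. The posterior *recovers the components* if the probability of $\mathcal R_\varepsilon$ tends to one for every $\varepsilon>0$. It *recovers their number* if $K\to r$ in probability.

Recovery of the components allows any number of spurious clusters, provided that their total size is $o(n)$.

## 3. Balancedness and Posterior Consistency

### 3.1. Why Must the Rich Get Richer?

The following theorem identifies the reinforcement rules that permit consistent clustering. All proofs are in the appendices.

**Theorem 3.1.** *Let $W$ be balance-averse or balance-seeking. The following are equivalent.*

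- *(a) For some $V$, the posterior recovers the components of every two-component mixture.*
- *(b) For some $V$, the posterior recovers the components and their number for every finite mixture.*
- *(c) $f(\lfloor xs\rfloor)/f(s)\to x$ as $s\to\infty$, for every $x>0$.*

*Moreover, suppose that $W$ is balance-seeking or has a reinforcement index $\gamma\ne1$. Then for every $V$ and every mixture whose weights are not all equal, the posterior probability of $\mathcal R_\varepsilon$ tends to zero almost surely for all small $\varepsilon$.*

Condition (c) says that $\sum_{s<t\le xs}B_t/t\to-\log x$ for $x>1$, so the B-sequence must average to $-1$ at large scales. Thus consistency forces the rich to get richer, at an asymptotically linear rate, even without projectivity.

The reason is that the posterior divides datapoints between overlapping clusters using $f(n_j)$ as mixture weights. The true cluster sizes are stable only if these weights are proportional to the true ones. Bryant & Williamson (1978) found a related bias in classification maximum likelihood.

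### 3.2. The Number of Clusters

One might accept biased clusters and still hope to count them correctly. This also fails.

**Theorem 3.2.** *Let $W$ have reinforcement index $\gamma$. There is a $V$ for which the posterior recovers the number of components of every finite mixture if and only if $\gamma=1$.*

For $\gamma>1$, the posterior cannot separate two nearby components from a single one. For $\gamma<1$, it splits components.

**Examples.** The table lists models from Lee & Sang (2022). ESC stands for exchangeable sequences of clusters.

| Weights $W$ of | $f(s)\propto$ | $\gamma$ | Consistent for some $V$ |
|---|---|---|---|
| Ewens–Pitman family, $-\infty<\sigma<1$ | $s-\sigma$ | $1$ | yes |
| ESC, negative binomial or logarithmic | $s+\text{const}$ | $1$ | yes |
| Balance-neutral model; ESC, Poisson | $1$ | $0$ | no |
| ESC, Conway–Maxwell–Poisson, $\nu>0$ | $(s+1)^{1-\nu}$ | $1-\nu$ | no |

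**Remark.** The inconsistency theorem of Miller & Harrison (2014) assumes a bound on $V_{n,k}/V_{n,k+1}$. The negative results above allow $V_{n,k}$ to depend on $n$ and $k$ arbitrarily.

## 4. The Posterior under Sublinear Reinforcement

### 4.1. How Many Clusters Are Reported?

In this section $W$ has index $\gamma<1$, and $\kappa=1-\gamma$. We assume that for some $\tau\ge0$ and all large $n$,
$$
\log\pi_n(k)=-\tau k\log k+O(k)\quad\text{uniformly for }k\le n^{2/5}.\tag{2}
$$

The projective balance-neutral model of Lee & Sang (2022, Theorem 3.6) draws a number of boxes from a distribution $q$ and allocates the datapoints uniformly. Among at least $k+1$ boxes, the chance of occupying at most $k$ is largest when there are exactly $k+1$. Hence $|\pi_n(k)-q(k)|\le(k+1)e^{-n/(k+1)}$. So (2) holds with $\tau=1$ for a shifted Poisson $q$, and with $\tau=0$ for a geometric or power-law $q$.

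For $r\ge2$, put
$$
\beta=\frac{r-1}{3r-1}.
$$

**Theorem 4.1.** *Assume $\gamma<1$ and (2). In probability, $\sum_j(n_j/n)\delta_{\theta_j}$ converges weakly to $\sum_lw_l\delta_{\xi_l}$, and the following hold.*

1. *If all $w_l$ are rational, then $K$ converges to their least common denominator.*
2. *Otherwise $K\to\infty$, and $K=O_P((n/\log n)^{1/3})$.*
3. *For $r\ge2$ and Lebesgue-almost every $w$, $\ \log K/\log n\to\beta$.*

In particular, the number of components is recovered exactly when the weights are equal.

**Examples.** Two components with weights $(0.5,0.5)$ give $2$ clusters in the limit. Weights $(0.3,0.7)$ give $10$, and weights $(0.37,0.63)$ give $100$. Almost every pair of weights gives $n^{1/5+o(1)}$ clusters, however well separated the components are. For comparison, the Chinese restaurant process has order $\log n$ clusters a priori.

Informally, the prior makes all clusters nearly equal in size. The model can then express a weight $w_l$ only by spending about $kw_l$ of its $k$ clusters on component $l$. It must trade the error of this rational approximation against the cost of $k$ parameters.

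### 4.2. The Marginal Likelihood

We now make this trade-off exact. Let
$$
Z_k=\frac{p(X_1,\dots,X_n\mid K=k)}{\prod_ip_0(X_i)},
$$
so that the posterior of $K$ is proportional to $\pi_n(k)Z_k$.

Let $(Y,X)$ be a component label and an observation from the true mixture. For square-integrable $F(Y,X)$, write $\bar F=\mathbb E[F\mid Y]$, and set
$$
\|F\|_\kappa^2=\mathbb E(F-\bar F)^2+\kappa\,\mathbb E\bar F^2,\qquad \mathcal N=\{\zeta\in L^2:\mathbb E[\zeta\mid X]=0\}.
$$
Let $\mathcal C$ be the cone of functions
$$
\sigma(l,x)=b_l^\top(x-\xi_l)+\tfrac12\{(x-\xi_l)^\top\Sigma_l(x-\xi_l)-\operatorname{tr}\Sigma_l\},\qquad b_l\in\mathbb R^d,\ \Sigma_l\succeq0.\tag{3}
$$
These describe small shifts and spreads of the parameters near each atom. For $v\in\mathbb R^r$ with $\sum_lv_l=0$, put $\nu_v(l,x)=v_l/w_l$ and
$$
Q_w(v)=\tfrac12\inf_{\sigma\in\mathcal C,\ \zeta\in\mathcal N}\|\nu_v+\sigma-\zeta\|_\kappa^2 .
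$$
This function is positively homogeneous of degree two and comparable to $|v|^2$ (Lemma A.5).

**Theorem 4.2.** *Assume $\gamma<1$. Let $k\to\infty$ with $k\le n^b$ for some fixed $b<1/3$. Let $a\in\mathbb Z^r$ have sum $k$, and suppose that $v=a/k-w$ satisfies $n|v|^2=O(k\log n)$. Then*
$$
-\log Z_k=nQ_w(v)+\frac d4\,k\log\frac nk+o_P(k\log n).
$$

### 4.3. A Random Lattice Limit Law

Let $r\ge2$ and $L_n=(n/\log n)^\beta$. Let $w'$ consist of the first $r-1$ coordinates of $w$. As in Dani (1985), we encode rational approximations by the unimodular lattice
$$
\Lambda_n(w)=\Big\{\big(L_n^{1/(r-1)}(a'-kw'),\ k/L_n\big):a'\in\mathbb Z^{r-1},\ k\in\mathbb Z\Big\}.
$$
Identify $x\in\mathbb R^{r-1}$ with $(x,-\sum_lx_l)\in\mathbb R^r$. For $y>0$, define
$$
\mathcal E_w(x,y)=\frac{Q_w(x)}{y^2}+\lambda y,\qquad\lambda=\frac{d(1-\beta)}4+\tau\beta .
$$
Let $y^*(w,\Lambda)$ be the last coordinate of a minimizer of $\mathcal E_w$ over $\Lambda\cap\{y>0\}$, taking the smallest in case of ties. The integer
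$$
k_n^*(w)=L_n\,y^*(w,\Lambda_n(w))
$$
does not depend on the data.

**Theorem 4.3.** *Assume $\gamma<1$ and (2). Fix the atoms, and draw the true weights $w$ from any density on the simplex. Then*
$$
\mathbb P\{K=k_n^*(w)\}\to1
\qquad\text{and}\qquad
\frac{K}{(n/\log n)^{\beta}}\ \xrightarrow{d}\ y^*(w,\Lambda),
$$
*where $\Lambda$ is independent of $w$ and has the invariant probability law on unimodular lattices in $\mathbb R^r$.*

Thus the posterior becomes certain of one wrong number of clusters. The exponent $\beta$ is the same for every dimension and every $\gamma<1$. The strength of balancedness enters only through $Q_w$.

## 5. Concluding Remarks

For mixture modeling, balancedness cannot be chosen freely. A prior that is neutral about individual partitions is highly informative about cluster proportions, and the data do not override it. The balance-neutral model still estimates the mixing distribution, but its clusters no longer correspond to components.

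The results concern finitely many components of macroscopic size. They do not argue against balance-seeking priors in entity resolution, where the true clusters stay small. They also do not cover the non-exchangeable rules of Wallach et al. (2010) and Lu et al. (2018). Those rules, and kernels with unknown scale, are natural next cases.

---

Appendix A develops bounds on the marginal likelihood, and Appendix B proves the theorems. The change of measure in Lemma A.1 goes back to Schwartz (1965). Test functions vanishing at the true atoms are familiar from moment methods (Wu & Yang, 2020), and the fourth-root scale of duplicated atoms from Chen (1995).

## A. Details on the Marginal Likelihood

### A.1. Upper Bounds

Let $\rho(\theta)=\min_l|\theta-\xi_l|$, and partition $\Theta$ into the Voronoi cells $\Theta_l$ of the atoms. For a configuration $(K,z,\theta)$, put $G=\sum_j(n_j/n)\delta_{\theta_j}$ and
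$$
\Delta=\int\rho^2\,dG+\sum_l|G(\Theta_l)-w_l|+\sum_l\Big|\int_{\Theta_l}(\theta-\xi_l)\,dG\Big| .
$$

Write $\mathbb E_\pi$ for prior expectation and $\mathbb E_0$ for expectation over the true data. For a set $A$ of configurations, let
$$
Z(A)=\mathbb E_\pi\Big[1_A\prod_i\frac{\phi_{\theta_{z_i}}(X_i)}{p_0(X_i)}\Big].
$$
The posterior probability of $A$ is $Z(A)/\sum_k\pi_n(k)Z_k$. For any event $T$ about the data,
$$
\mathbb E_0[1_TZ(A)]=\mathbb E_\pi[1_A\,\mathbb P(T\mid z,\theta)].\tag{4}
$$

**Lemma A.1.** *There is $c_0>0$ such that $Z(A_n)=O_P(\mathbb E_\pi[1_{A_n}e^{-c_0n\Delta^2}])$ for any priors and any deterministic sets $A_n$. In particular $Z_k=O_P(Z_k^+)$, where $Z_k^+=\mathbb E_\pi[e^{-c_0n\Delta^2}\mid K=k]\le1$.*

*Proof.* For small fixed $\omega>0$, the function
$$
e_l(\theta)=\sum_{i=1}^d\{1-\cos(\omega(\theta-\xi_l)_i)\}
$$
is comparable to $|\theta-\xi_l|^2$ on $\Theta$. Define
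$$
t_0=\prod_le_l,\qquad t_l=1-\Big(1-\prod_{l'\ne l}\frac{e_{l'}}{e_{l'}(\xi_l)}\Big)^2,\qquad t_{l,i}=t_l\,\frac{\sin(\omega(\theta-\xi_l)_i)}\omega .
$$
Then $t_0\asymp\rho^2$, $\ t_l=1_{\Theta_l}+O(\rho^2)$, and $t_{l,i}=1_{\Theta_l}(\theta-\xi_l)_i+O(\rho^2)$. So one of these functions $t$ satisfies
$$
\Big|\int t\,dG-\sum_lw_lt(\xi_l)\Big|\ge c\Delta .
$$

Each $t$ is a trigonometric polynomial. Hence $t(\theta)=\int g_t\phi_\theta$ for another trigonometric polynomial $g_t$, which is bounded. Let $T_M$ be the event that the sample mean of every $g_t$ is within $M/\sqrt n$ of its mean under $p_0$. Its true probability is at least $1-C/M^2$.

Given $(z,\theta)$, the sample mean of $g_t$ has expectation $\int t\,dG$. Hoeffding's inequality gives $\mathbb P(T_M\mid z,\theta)\le C_Me^{-c_0n\Delta^2}$, with $c_0$ independent of $M$. Now apply (4) and Markov's inequality. ∎

### A.2. Lower Bounds

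An *auxiliary experiment* with $k$ clusters first draws $\theta$ from some density. Given $\theta$, it draws i.i.d. pairs $(z_i,X_i)$, where $z_i=j$ with probability $u_j$ and then $X_i\sim g_j$. The $u_j$ and $g_j$ may depend on $\theta$, but we require $\sum_ju_jg_j=p_0$, so that the data have their true law.

The log ratio of the auxiliary density to the model density given $K=k$ is $J=J_1+J_2+J_3$, where:

- $J_1$ is the log ratio of the densities of $\theta$;
- $J_2=\sum_i\log(g_{z_i}/\phi_{\theta_{z_i}})(X_i)$;
- $J_3$ is the log ratio of the multinomial probability of the sizes to (1).

The value $+\infty$ is allowed.

**Lemma A.2.** *In any auxiliary experiment, $-\log Z_k\le J+O_P(1)$.*

*Proof.* The conditional expectation of $e^{-J}$ given the data is at most $Z_k$. Apply Markov's inequality to $e^{-J}/Z_k$. ∎

For positive integers $a_1,\dots,a_r$ with sum $k$, divide the labels into groups of sizes $a_l$. The *simple experiment* takes, for $j$ in group $l$, $u_j=w_l/a_l$ and $g_j=\phi_{\xi_l}$. It draws the $\theta_j$ independently and uniformly within distance $n^{-1/2}$ of $\xi_l$. Given $(z,\theta)$, the term $J_2$ is normal with mean and variance in $[0,1]$. Hence
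$$
J_1+J_2\le\tfrac d2k\log n+O_P(k).\tag{5}
$$

### A.3. Cluster Sizes under Sublinear Reinforcement

In the rest of this appendix $\gamma<1$. Write $m=n/k$.

**Lemma A.3.** *For all sufficiently large $m$, the law (1) equals $\Xi^{-1}e^{-\mathcal D}$, where $\mathcal D=\sum_jD(n_j)$ and $D\ge0$ depends on $m$. Moreover:*

- *(a) $D(s)\ge c(s-m)^2/\max(s,m)-C$ for all $s\ge1$.*
- *(b) $D(s)=(\kappa/2+o(1))(s-m)^2/m+O(1)$ as $m\to\infty$ and $s/m\to1$.*
- *(c) $C^{-k}\le\Xi/m^{(k-1)/2}\le C^k$.*
- *(d) For $0<\eta\le1$, $\ \mathbb E_\pi[e^{(1-\eta)\mathcal D}\prod_j(1+m/n_j)^d\mid K=k]\le C_\eta^k$.*

*Proof.* The second difference of $-\log\mu$ at $t$ is
$$
h_t=\log(1+1/t)+B_t/t\sim\kappa/t .
$$
Let $m_0=\lfloor m\rfloor$. Obtain $D$ from $-\log\mu$ by subtracting the affine function that agrees with it at $m_0$ and $m_0+1$. This does not change (1). We have
$$
D(s)=\sum_{m_0<t<s}(s-t)h_t\quad(s>m_0),\qquad D(s)=\sum_{s<t\le m_0}(t-s)h_t\quad(s\le m_0).
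$$
Negative values of $h_t$ enter only for bounded $s$. They then contribute $O(1)$, while the other terms contribute at least $cm$. Nonnegativity, (a) and (b) follow.

By (a), the sequence $(1+m/s)^de^{-\eta D(s)}$ has maximum at most $C_\eta$ and sum at most $C_\eta\sqrt m$. Summing freely over $k-1$ sizes gives
$$
\sum_{n_1+\dots+n_k=n}e^{-\eta\mathcal D}\prod_j(1+m/n_j)^d\le C_\eta^km^{(k-1)/2}.
$$

For a lower bound on $\Xi$, start from sizes that differ by at most one. Add $(y_1,y_2-y_1,\dots,-y_{k-1})$, with integers $0\le y_i\le\sqrt m$. This gives at least $m^{(k-1)/2}$ size vectors, each with $\mathcal D\le Ck$. Parts (c) and (d) follow. ∎

We record the consequence for $J_3$. Suppose that $k\le n^{2/5}$ and $\max_j|ku_j-1|\to0$, and put $\chi=m\sum_j(ku_j-1)^2$. In the auxiliary experiment, $\sum_j(n_j-nu_j)^2/m$ has mean at most $k=o(m)$. So $\max_j|n_j/m-1|\to0$ in probability. Stirling's formula bounds the multinomial probability of such sizes by
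$$
e\sqrt n\prod_j(2\pi n_j)^{-1/2}\le C^km^{-(k-1)/2}.
$$
Parts (b) and (c) then give, with probability tending to one,
$$
J_3\le Ck+\mathcal D\le(\kappa/2+o_P(1))\chi+O_P(k+\sqrt{k\chi}).\tag{6}
$$

Let $\delta_k=\min\{|a/k-w|:a\in\mathbb Z^r,\ \sum_la_l=k\}$.

**Lemma A.4.** *For large $n$:*

- *(a) $Z_k^+\le C^k(k/n)^{dk/4}e^{-cn\delta_k^2}$ for $k\le n^{2/5}$, and $Z_k^+\le e^{-cn^{2/5}}$ for $k>n^{2/5}$.*
- *(b) For fixed $k$, $Z_k^+=O(n^{-d(k+1)/4})$.*
- *(c) Along any sequence with $k\le n^{2/5}$ and $\delta_k\to0$, $\ -\log Z_k\le\frac d2k\log n+O_P(k+n\delta_k^2)$.*

*Proof.* (a) First let $m$ be large. Let $\hat a_l$ count the parameters in $\Theta_l$. Then $|\hat a/k-w|\le\Delta+n^{-1}\sum_j|n_j-m|$. Since $\sum_j\max(n_j,m)\le2n$, Cauchy–Schwarz and Lemma A.3(a) give
$$
n\delta_k^2\le n|\hat a/k-w|^2\le C(n\Delta^2+\mathcal D+k).\tag{7}
$$
Also
$$
n\Delta^2\ge2\sqrt{nk}\,\Delta-k\ge2m^{-1/2}\sum_jn_j\rho(\theta_j)^2-k .
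$$
Therefore
$$
e^{-c_0n\Delta^2}\le C^ke^{-cn\delta_k^2}e^{\mathcal D/2}\prod_j\exp\{-cm^{-1/2}n_j\rho(\theta_j)^2\}.\tag{8}
$$
Integrate using $\int e^{-t\rho^2}dH\le Ct^{-d/2}$, and apply Lemma A.3(d). This gives
$$
Z_k^+\le C^km^{-dk/4}e^{-cn\delta_k^2},
$$
which is at most $e^{-k}$ once $m$ exceeds a constant $m_1$.

If $m\le m_1$, use instead $n\Delta^2\ge2t\sum_j\rho(\theta_j)^2-nt^2$ with $0<t\le1$. This gives $Z_k^+\le\exp(c_0nt^2-ctk)$, which is exponentially small in $n$ for small fixed $t$.

(b) We have $|\sum_j(n_j/n)\theta_j-\sum_lw_l\xi_l|\le C\Delta$. Use this on half of the exponent. Use (8) on the other half, dropping the factor for $j=1$. Integration over $\theta_1$ now contributes at most $C(\sqrt n/n_1)^d$. The other integrals are as before, and Lemma A.3(d) gives $O(n^{-d/2-d(k-1)/4})$.

(c) Take the simple experiment for an $a$ attaining $\delta_k$. Then $\chi\le Cn\delta_k^2$. Combine (5), (6) and Lemma A.2. ∎

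### A.4. The Function $Q_w$

Let $\mathcal F$ be the finite-dimensional space spanned by $\mathcal C$ and all the $\nu_v$.

**Lemma A.5.** *$Q_w(v)$ is continuous in $(w,v)$, positively homogeneous of degree two in $v$, and comparable to $|v|^2$. There is a linear map $F\mapsto\psi_F$ from $\mathcal F$ to functions of $x$ alone such that $\mathbb E\psi_F=0$, $\ |\psi_F(x)|\le C\|F\|_\kappa(1+|x|^2)$, and*
$$
\mathbb E[F\psi_F]-\tfrac12\|\psi_F\|_{1/\kappa}^2=\tfrac12\inf_{\zeta\in\mathcal N}\|F-\zeta\|_\kappa^2.\tag{9}
$$

*Proof.* Let $F_\perp$ be the component of $F$ orthogonal to $\mathcal N$ for $\|\cdot\|_\kappa$. Put $\psi_F=F_\perp+(\kappa-1)\bar F_\perp$. Then $\mathbb E[F'\psi_F]=\langle F',F_\perp\rangle_\kappa$ for every $F'$, and $\|\psi_F\|_{1/\kappa}=\|F_\perp\|_\kappa$. This proves (9).

It also shows that $\psi_F$ is orthogonal to $\mathcal N$ in the usual inner product. Hence
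$$
\psi_F=\mathbb E[\psi_F\mid X]=\mathbb E[F\mid X]+(\kappa-1)\mathbb E[\bar F_\perp\mid X],
$$
which gives the growth bound. All members of $\mathcal F$ and $\mathcal N$ have mean zero, so $\psi_F$ does too.

If $F\in\mathcal F\cap\mathcal N$, then $\sum_lw_l\phi_{\xi_l}F(l,\cdot)=0$. Distinct exponentials $e^{\xi_l^\top x}$ are linearly independent over polynomials, so $F=0$. Thus $\|F_\perp\|_\kappa\ge c\|F\|_\kappa$ on $\mathcal F$. Since $\nu_v$ is orthogonal to $\mathcal C$, we get $Q_w(v)\asymp|v|^2$.

The function $Q_w$ is homogeneous, finite and convex, hence continuous. Multiplication by $w_l/\tilde w_l$ maps $\nu_v$, $\mathcal C$ and $\mathcal N$ for $w$ onto those for $\tilde w$. So $Q_{\tilde w}/Q_w$ lies between the smallest and largest of these ratios, which gives joint continuity. ∎

## B. Proofs of Theorems

### B.1. Proof of Theorem 3.1

**Lemma B.1.** *Let $I$ be a nonempty proper subset of $[r]$, and let $\eta,\varepsilon_1>0$. Suppose that along a sequence of sample sizes,*
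$$
f(s_l)/w_l\ge(1+\eta)f(s_{l'})/w_{l'}\qquad(l\in I,\ l'\notin I)\tag{10}
$$
*whenever $\max_l|s_l/n-w_l|\le\varepsilon_1$. Then for all small $\varepsilon$ and every $V$, the posterior probability of $\mathcal R_\varepsilon$ tends to zero almost surely along this sequence.*

*Proof.* Put $w_I=\sum_{l\in I}w_l$. Let $P_\varepsilon(x)$ be the infimum, over $|\vartheta_l-\xi_l|\le\varepsilon$, of
$$
\frac{(1+\eta)\sum_{l\in I}w_l\phi_{\vartheta_l}(x)}{(1+\eta)\sum_{l\in I}w_l\phi_{\vartheta_l}(x)+\sum_{l\notin I}w_l\phi_{\vartheta_l}(x)} .
$$
As $\varepsilon\downarrow0$, it converges to a function strictly larger than $\sum_{l\in I}w_l\phi_{\xi_l}/p_0$. So for some $c_1>0$ and all small $\varepsilon$, almost surely for large $n$,
$$
n^{-1}\sum_iP_\varepsilon(X_i)\ge w_I+4r\varepsilon+c_1.\tag{11}
$$

For a tuple $\mathbf j=(j_1,\dots,j_r)$ of distinct clusters, define the cutoff
$$
\Gamma_{\mathbf j}=1\Big\{\max_l|\theta_{j_l}-\xi_l|\le\varepsilon\Big\}\,\min\Big\{1,\Big(2-\varepsilon^{-1}\max_l|n_{j_l}/n-w_l|\Big)_+\Big\}.
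$$
Define $\Gamma_{\mathbf j}^{-i}$ in the same way from the sizes $n_j^{-i}$ that omit datapoint $i$. The two differ by at most $1/(\varepsilon n)$.

For small $\varepsilon$ and large $n$, each configuration has at most one tuple for which any of these cutoffs is nonzero. Indeed, such a tuple consists of the $r$ largest clusters, and their parameters determine its order.

Suppose $\Gamma_{\mathbf j}^{-i}>0$. Condition on $K$, $\theta$, $z_{-i}$ and the event $z_i\in\mathbf j$. The posterior probability that $z_i$ lies in $\mathbf j_I=\{j_l:l\in I\}$ is
$$
p_{i,\mathbf j}=\frac{\sum_{l\in I}f(n_{j_l}^{-i})\phi_{\theta_{j_l}}(X_i)}{\sum_{l}f(n_{j_l}^{-i})\phi_{\theta_{j_l}}(X_i)} .
$$
Thus $\sum_{\mathbf j}\Gamma_{\mathbf j}^{-i}\big(1\{z_i\in\mathbf j\}p_{i,\mathbf j}-1\{z_i\in\mathbf j_I\}\big)$ has posterior mean zero. Averaging over $i$ gives
$$
\mathbb E\Big[\sum_{\mathbf j}\Gamma_{\mathbf j}\cdot\frac1n\sum_i\big(1\{z_i\in\mathbf j\}p_{i,\mathbf j}-1\{z_i\in\mathbf j_I\}\big)\ \Big|\ X_1,\dots,X_n\Big]\le\frac1{\varepsilon n}.
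$$

When $\Gamma_{\mathbf j}>0$, (10) gives $p_{i,\mathbf j}\ge P_\varepsilon(X_i)$. Also, at most $2r\varepsilon n$ points lie outside $\mathbf j$, and at most $(w_I+2r\varepsilon)n$ lie in $\mathbf j_I$. By (11), the inner average is at least $c_1$. Since $\sum_{\mathbf j}\Gamma_{\mathbf j}=1$ on $\mathcal R_\varepsilon$, the posterior probability of this event is at most $1/(c_1\varepsilon n)$. ∎

**The last assertion.** If $f$ is nonincreasing, (10) holds with $I$ the indices of smallest weight. If the index is $\gamma\neq1$, it holds for large $n$ with $I$ the indices maximizing $w_l^{\gamma-1}$.

**(a) implies (c).** By the last assertion $W$ is not balance-seeking, so $f$ is nondecreasing.

Suppose that $f(\lfloor xs\rfloor)/f(s)\ge(1+\eta)^2x$ for infinitely many $s$. Choose two weights with $x<w_1/w_2<(1+\eta)x$. Choose $t$ with $tw_1>x$ and $tw_2<1$, and let $n=\lfloor ts\rfloor$. For small $\varepsilon_1$ and large $s$, the sizes in Lemma B.1 satisfy $s_1\ge xs$ and $s_2\le s$. By monotonicity, (10) holds with $I=\{1\}$, which contradicts (a).

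Suppose instead that the ratio is at most $x/(1+\eta)^2$ infinitely often. Take $x/(1+\eta)<w_1/w_2<x$, with $tw_1<x$ and $tw_2>1$. Now (10) holds with $I=\{2\}$, again a contradiction.

**(c) implies (b).** Put $g(t)=\log(\mu_{t+1}/\mu_t)=\log\{f(t)/(t+1)\}$. By (c), $e^g$ is slowly varying. Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives, for each $\eta>0$,
$$
|g(t)-g(n)|\le\eta+\eta\log(n/t)\qquad(t_\eta\le t\le n).
$$
Hence $\Omega_n:=\sum_{t<n}|g(t)-g(n)|=o(n)$.

For $s\le n$ we have $|\log\mu_s-(s-1)g(n)|\le\Omega_n$. So every size vector with $r$ parts has probability at least $n^{-r}e^{-2r\Omega_n}$ under (1). The simple experiment with all $a_l=1$ gives
$$
-\log Z_r\le O_P(\Omega_n+\log n).
$$

Choose $b_n=o(n)$ with $b_n/(\Omega_n+\log n)\to\infty$, and take $\pi_n(k)\propto e^{-kb_n}$. This prior does not depend on the mixture. For each $\eta>0$, Lemma A.1 gives
$$
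Z(K>r)=O_P(\pi_n(r)e^{-b_n}),\qquad Z(\Delta>\eta)=O_P(e^{-c_0\eta^2n}).
$$
Both are negligible compared with $\pi_n(r)Z_r$. If $K\le r$ and $\Delta$ is small enough, each Voronoi cell contains exactly one parameter. Then $K=r$ and $\mathcal R_\varepsilon$ holds.

Finally, (b) implies (a) directly. ∎

### B.2. Proof of Theorem 3.2

The proof that (c) implies (b) used only regular variation, so it covers $\gamma=1$. Now let $\gamma\ne1$, and suppose that some $V$ recovers the number of components of every finite mixture.

Suppose that all atoms lie in a ball of radius $t$ inside $\Theta$. For $\theta$ in that ball, $\phi_\theta(x)/p_0(x)\ge e^{-Ct(1+|x|)}$, where $C$ depends only on $\Theta$. Restricting all parameters to the ball shows that, for any $\eta>0$ and sufficiently small $t$,
$$
Z_k\ge e^{-\eta n}\quad\text{almost surely for large }n,\text{ for each fixed }k.\tag{12}
$$

**Case $\gamma<1$.** Take a three-component mixture satisfying (12). Since $Z_3=O_P(1)$, consistency forces $\pi_n(3)/\pi_n(2)\ge e^{-\eta n}$ for large $n$. This holds for every $\eta>0$.

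Now take a mixture with weights $(1/3,2/3)$, so that $\delta_2>0=\delta_3$. Lemma A.4 gives $Z_2=O_P(e^{-cn})$ and $1/Z_3=O_P(n^{3d/2})$. The posterior odds of $K=2$ against $K=3$ tend to zero, a contradiction.

**Case $\gamma>1$.** Put $p=(\gamma-1)/2$. With $g$ as in B.1, $g(t)-g(t-1)\ge p\log\{t/(t-1)\}$ for all large $t$. Therefore, for $s\le n/2$,
$$
\frac{\mu_s\mu_{n-s}}{\mu_1\mu_{n-1}}=\prod_{t=1}^{s-1}e^{g(t)-g(n-t-1)}\le C\binom{n-2}{s-1}^{-p}\le C(s/n)^{p(s-1)}.
$$
Given $K=2$, the smaller cluster thus has size $s$ with probability at most $C(s/n)^{p(s-1)}$. It is a singleton with probability at least $c$.

Let
$$
A(x)=\max_{\theta,\theta'\in\Theta}\frac{\phi_\theta(x)}{\phi_{\theta'}(x)},\qquad A_*=2\sup_{\theta\in\Theta}\int A\phi_\theta<\infty .
$$
For every mixture, $n^{-1}\sum_iA(X_i)\le A_*$ almost surely for large $n$. Splitting a set $S$ from a single cluster multiplies the marginal likelihood by a factor between $\prod_{i\in S}A(X_i)^{-1}$ and $\prod_{i\in S}A(X_i)$. The singleton terms and Jensen's inequality give $Z_2/Z_1\ge c/A_*$. Consistency for one component therefore forces
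$$
\pi_n(2)/\pi_n(1)\to0 .
$$

By Maclaurin's inequality, the average of the upper factor over $|S|=s$ is at most $A_*^s$. Fix $\varepsilon$ with $A_*\varepsilon^p\le1/2$; this choice does not depend on the mixture. Sizes $s\le\varepsilon n$ contribute $O(1)$ to $Z_2/Z_1$. Larger sizes have prior probability $O(2^{-p\varepsilon n})$, so they contribute $O_P(2^{-p\varepsilon n})$ to $Z_2$.

Take a two-component mixture satisfying (12) with $\eta<p\varepsilon\log2$. Then $Z_2/Z_1=O_P(1)$, and the posterior probability of $K=2$ tends to zero. This is a contradiction. ∎

### B.3. Proof of Theorem 4.1

**Rational weights.** Let $k_0$ be the least common denominator, so that $\delta_k=0$ exactly when $k_0$ divides $k$. By (2) and Lemma A.4(c),
$$
1/\{\pi_n(k_0)Z_{k_0}\}=O_P(n^{dk_0/2}).
$$
By Lemma A.1, it suffices to show that $\max_{k\ne k_0}Z_k^+=o(n^{-dk_0/2})$. Lemma A.4 gives the following bounds on $Z_k^+$:

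- $O(e^{-cn})$ for $k<2k_0$ with $k\ne k_0$;
- $O(n^{-d(2k_0+1)/4})$ for $2k_0\le k\le4k_0$;
- $(Cn^{-3d/20})^k=O(n^{-3dk_0/5})$ for $4k_0<k\le n^{2/5}$;
- $e^{-cn^{2/5}}$ for larger $k$.

This proves statement 1.

**Localization.** Put $\Phi_n(k)=n\delta_k^2+k\log n$. Let $\hat k$ be a deterministic sequence with $\delta_{\hat k}\to0$ and $\Phi_n(\hat k)=o(n^{2/5})$. By (2) and Lemma A.4(c),
$$
-\log\{\pi_n(\hat k)Z_{\hat k}\}\le O_P(\Phi_n(\hat k)).
$$
By Lemmas A.1 and A.4(a), for every $M$,
$$
Z\{\Phi_n(K)>M\Phi_n(\hat k)\}=O_P\big(e^{-cM\Phi_n(\hat k)}+e^{-cn^{2/5}}\big).
$$
Consequently
$$
\Phi_n(K)=O_P(\Phi_n(\hat k)).\tag{13}
$$

**Irrational weights.** Take $\hat k=\lceil(n/\log n)^{1/3}\rceil$. Since $\delta_k\le C/k$, we have $\Phi_n(\hat k)=O(\hat k\log n)$. So (13) gives $K=O_P(\hat k)$. It also excludes each fixed $k$, because $\delta_k>0$. This proves statement 2.

In both cases the posterior denominator is at least $e^{-o_P(n)}$. Lemma A.1 gives $\Delta\to0$, and hence the weak convergence of $G$.

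**Almost every weight vector.** Let $(x,y)\in\Lambda_n(w)$ correspond to $(a,k)$, where $k\ge1$ and $a=(a',k-\sum_la'_l)$. The choice of $\beta$ gives $nL_n^{-2r/(r-1)}=L_n\log n$. Hence
$$
nQ_w(a/k-w)=L_n\log n\,\frac{Q_w(x)}{y^2},\qquad k=L_ny.\tag{14}
$$
In particular, $\Phi_n(k)\asymp L_n\log n\,(|x|^2/y^2+y)$ when $a$ attains $\delta_k$.

By the Borel–Cantelli lemma, almost every $w$ satisfies
$$
\operatorname{dist}(kw',\mathbb Z^{r-1})\ge c_\eta k^{-1/(r-1)-\eta}\qquad\text{for all }k\ge1,\ \eta>0 .
$$
For such $w$, all nonzero vectors of $\Lambda_n(w)$ have length at least $n^{-o(1)}$. By Minkowski's second theorem, the covering radius is at most some $R_n=n^{o(1)}$ with $R_n\ge1$.

A lattice point within $R_n$ of $(0,2R_n)$ has $|x|\le y\le3R_n$. It supplies a sequence $\hat k$ with $\Phi_n(\hat k)\le L_nn^{o(1)}$. By (13), with probability tending to one, the lattice point associated with $K$ satisfies $|x|^2/y^2+y\le n^{o(1)}$. Its length is at least $n^{-o(1)}$, so also $y\ge n^{-o(1)}$. Thus $K=n^{\beta+o_P(1)}$. ∎

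### B.4. Proof of Theorem 4.2

Put $S=k\log n$ and $\alpha=\sqrt{S/n}$. The hypotheses give
$$
|v|=O(\alpha),\qquad k\alpha\to0,\qquad S=o(m).
$$
Write $\nu=\nu_v$. For $|t|\le1$ and $\tilde x=x-\xi_l$, we use the expansion
$$
\frac{\phi_{\xi_l+t}(x)}{\phi_{\xi_l}(x)}=1+t^\top\tilde x+\tfrac12\{(t^\top\tilde x)^2-|t|^2\}+O(|t|^3e^{C|x|}).\tag{15}
$$

**Upper bound on $Z_k$.** Work with the prior given $K=k$. Let
$$
\mathcal G=\{\Delta\le M_1\alpha,\ \mathcal D\le M_1^2S\}.
$$
By Lemmas A.1 and A.3(d), its complement contributes $O_P(C^ke^{-cM_1^2S})$. The claimed exponent is $O(S)$, so this is negligible for large fixed $M_1$. The following estimates are uniform on $\mathcal G$.

Lemma A.3(a) gives $\max_j|n_j/m-1|\to0$. Hence $\sum_j\rho(\theta_j)^2\le2M_1k\alpha\to0$. By (7), $|\hat a-a|=O(k\alpha)$, so $\hat a=a$ for large $n$.

Put $U(l,x)=G(\Theta_l)/w_l-1$. Lemma A.3(b) and Cauchy–Schwarz within each cell give
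$$
\mathcal D\ge\frac{\kappa n}2\,\mathbb E(U-\nu)^2-o(S).\tag{16}
$$

Define $\sigma\in\mathcal C$ by taking $b_l$ and $\Sigma_l$ to be the first and second moments of $\theta-\xi_l$ under $G(\cdot\mid\Theta_l)$. These moments and $U$ are $O(\alpha)$. Let $\psi=\psi_{\nu+\sigma}$, so that $|\psi(x)|\le C\alpha(1+|x|^2)$.

Add a basis of $\{\psi_F:F\in\mathcal F\}$ to the functions defining $T_M$ in Lemma A.1. The true probability of $T_M$ remains at least $1-C/M^2$. On $T_M$,
$$
\Big|\sum_i\psi(X_i)\Big|\le CM\alpha\sqrt n=o(S).
$$

Uniformly in $\theta\in\Theta$,
$$
\log\int e^{-\psi}\phi_\theta=-\int\psi\phi_\theta+\tfrac12\operatorname{Var}_{\phi_\theta}\psi+O(\alpha^3).
$$
Sum this over the datapoints. Use (15), $\max_j\rho(\theta_j)\to0$ and $\mathbb E\psi=0$. The exponential Markov inequality yields
$$
-\log\mathbb P(T_M\mid z,\theta)\ge n\,\mathbb E[(U+\sigma)\psi]-\frac n2\,\mathbb E(\psi-\bar\psi)^2-o(S).
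$$
Add (16) and use
$$
\mathbb E[(U-\nu)\bar\psi]+\frac\kappa2\mathbb E(U-\nu)^2\ge-\frac1{2\kappa}\mathbb E\bar\psi^2 .
$$
By (9),
$$
\mathcal D-\log\mathbb P(T_M\mid z,\theta)\ge n\Big\{\mathbb E[(\nu+\sigma)\psi]-\tfrac12\|\psi\|^2_{1/\kappa}\Big\}-o(S)\ge nQ_w(v)-o(S).
$$
So (4) gives
$$
\mathbb E_0[1_{T_M}Z(\mathcal G)]\le e^{-nQ_w(v)+o(S)}\,\mathbb E_\pi[1_{\mathcal G}e^{\mathcal D}].
$$

The prior probability that $\sum_j\rho(\theta_j)^2\le2M_1k\alpha$ is at most
$$
e^{2M_1k}\Big(\int e^{-\rho^2/\alpha}dH\Big)^k\le C^k\alpha^{dk/2}=m^{-dk/4}e^{o(S)} .
$$
This event is independent of the sizes. On $\mathcal G$ we also have $e^{\mathcal D}\le e^{\eta M_1^2S}e^{(1-\eta)\mathcal D}$. Apply Lemma A.3(d), and let $n\to\infty$ and then $\eta\downarrow0$. This gives $\mathbb E_\pi[1_{\mathcal G}e^{\mathcal D}]\le m^{-dk/4}e^{o(S)}$. Since $M$ is arbitrary, Markov's inequality proves the upper bound.

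**Lower bound on $Z_k$.** By passing to subsequences, assume that $v/\alpha\to v_0$, and write $\nu_0=\nu_{v_0}$. Fix $\eta>0$. Choose $\sigma\in\mathcal C$ with all $\Sigma_l$ positive definite, and a bounded $\zeta\in\mathcal N$, such that
$$
\tfrac12\|\nu_0+\sigma-\zeta\|_\kappa^2\le Q_w(v_0)+\eta .
$$
A bounded $\zeta$ is available because multiplication by $1\{\max_l|\zeta(l,x)|\le M\}$ preserves $\mathcal N$.

Divide the labels into groups of sizes $a_l$. In group $l$, draw independent $N_j\sim N(0,\Sigma_l)$, with average $\bar N_l$, and set
$$
\theta_j=\xi_l+\alpha b_l+\sqrt\alpha\,\{N_j-(1-\alpha)\bar N_l\}.
$$
The joint density of $\theta$ is at most $C^k\alpha^{-dk/2-dr}$. Since $a_l\to\infty$, there are events of probability tending to one on which:

- $\max_j\rho(\theta_j)\to0$, with $\theta_j\in\Theta_l$ for $j$ in group $l$;
- the empirical mean of $\theta_j-\xi_l$ in group $l$ is $\alpha b_l+o(\alpha)$;
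- its empirical second moment is $\alpha\Sigma_l+o(\alpha)$.

We work on these events. As $\alpha\ge m^{-1/2}$,
$$
J_1\le\tfrac d4k\log m+o(S).\tag{17}
$$

For $j$ in group $l$, define $u_j$ and $g_j$ by
$$
u_jg_j(x)=\frac{w_l}{a_l}\phi_{\theta_j}(x)e^{\ell_l(x)},\qquad
e^{\ell_l(x)}=\frac{\{1+\alpha\zeta(l,x)\}\phi_{\xi_l}(x)}{a_l^{-1}\sum_{j'\text{ in group }l}\phi_{\theta_{j'}}(x)} .
$$
Because $\zeta\in\mathcal N$, we have $\sum_ju_jg_j=p_0$ for every $\theta$. So this is an auxiliary experiment.

Jensen's inequality in the denominator gives $\ell_l\le C\alpha(1+|x|)$. Expansion (15) gives $\ell_l\ge-C\alpha e^{C|x|}$, and $\ell_l/\alpha\to(\zeta-\sigma)(l,\cdot)$ pointwise. By dominated convergence, uniformly over $j$ in group $l$,
$$
ku_j=1+\alpha(\bar\zeta-\nu_0)(l)+o(\alpha),
$$
$$
\int g_j\log\frac{g_j}{\phi_{\theta_j}}=\frac{\alpha^2}2\operatorname{Var}(\zeta-\sigma\mid Y=l)+o(\alpha^2),
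\qquad
\int g_j\log^2\frac{g_j}{\phi_{\theta_j}}=O(\alpha^2).
$$

Given $\theta$, the term $J_2$ is an i.i.d. sum with variance $O(S)$. Chebyshev's inequality and (6) give
$$
J_2=\frac S2\,\mathbb E(\zeta-\bar\zeta-\sigma)^2+o_P(S),\qquad
J_3\le\frac{\kappa S}2\,\mathbb E(\bar\zeta-\nu_0)^2+o_P(S).
$$
Their sum is at most
$$
S\{Q_w(v_0)+\eta\}+o_P(S)=nQ_w(v)+\eta S+o_P(S).
$$
Add (17), apply Lemma A.2, and let $\eta\downarrow0$. ∎

### B.5. Proof of Theorem 4.3

We use the equidistribution of expanding horospheres (Eskin & McMullen, 1993; Marklof & Strömbergsson, 2010, Section 5) in the following form. If $w'$ has a density on $\mathbb R^{r-1}$ and $L_n\to\infty$, then $(w,\Lambda_n(w))$ converges in law to $(w,\Lambda)$. Here $\Lambda$ is independent of $w$ and has the invariant probability law on $\mathrm{SL}_r(\mathbb R)/\mathrm{SL}_r(\mathbb Z)$.

**The minimizer is almost surely unique.** On a sublevel set of $\mathcal E_w$ we have $y\le C$ and $|x|\le Cy$. Such a set contains finitely many lattice points, so a minimizer exists.

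Almost surely, distinct points of $\Lambda$ have distinct last coordinates. Consider two such points with positive last coordinates $y_1,y_2$. Under the measure-preserving flow $(x,y)\mapsto(e^tx,e^{-(r-1)t}y)$, the difference of their values of $\mathcal E_w$ has the form
$$
Ae^{2rt}+\lambda(y_1-y_2)e^{-(r-1)t}.
$$
This vanishes for at most one $t$. By Fubini's theorem, ties have probability zero.

Let $\mathcal O_M$ be the set of pairs $(w,\Lambda)$ for which:

- every nonzero lattice vector is longer than $1/M$;
- the minimum of $\mathcal E_w$ is less than $M$;
- every other lattice point with $y>0$ exceeds this minimum by more than $1/M$.

By Lemma A.5 and the bound on sublevel sets, only finitely many lattice points compete near a given pair. Hence $\mathcal O_M$ is open and $y^*$ is continuous on it. The union of these sets has full limiting measure. Therefore
$$
k_n^*(w)/L_n\xrightarrow{d}y^*(w,\Lambda),\qquad
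\lim_{M\to\infty}\liminf_{n\to\infty}\mathbb P\{(w,\Lambda_n(w))\in\mathcal O_M\}=1.\tag{18}
$$

**The posterior selects the minimizer.** Fix $w$ and $M$, and restrict to those $n$ with $(w,\Lambda_n(w))\in\mathcal O_M$. By (14), $\Phi_n(k_n^*)=O(L_n\log n)$. By (13), outside an event of arbitrarily small probability, $K$ belongs to
$$
\{k:\Phi_n(k)\le M_2L_n\log n\}
$$
for a sufficiently large constant $M_2$.

Each such $k$ has a lattice point with $|x|^2/y^2+y\le C$. Lattice points are $1/M$-separated, so there are boundedly many of these $k$, and each has $y\ge c$. Thus $k\asymp L_n$ and $n\delta_k^2=O(k\log n)$. Since $\beta<1/3$, Theorem 4.2 applies to each of them.

Now $\log k=(\beta+o(1))\log n$. Combining Theorem 4.2 with (2) and (14) gives
$$
-\log\{\pi_n(k)Z_k\}=L_n\log n\,\{\mathcal E_w(x,y)+o_P(1)\}.
$$
Every candidate other than $k_n^*$ exceeds the minimum of $\mathcal E_w$ by more than $1/M$. So its posterior odds against $k_n^*$ tend to zero.

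We have shown that, for every $w$,
$$
\mathbb P\{K\ne k_n^*(w)\mid w\}\,1\{(w,\Lambda_n(w))\in\mathcal O_M\}\to0 .
$$
Integrate over $w$ and let $M\to\infty$. Together with (18), this proves both assertions. ∎
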